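# A Short Proof of Convergence and Uniqueness for Sum-product Arc Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** *The arc consistency algorithm on the sum-product semiring rescales the weights of a graphical model, a few at a time, until neighboring marginals agree. Werner and Shekhovtsov stated that each class of equivalent problems with positive weights contains exactly one arc consistent problem, and that the algorithm finds it.*

*We give a short proof from the definitions. Convergence, for every order of updates, follows by tracking the sum of all weights and the divergence from one cluster point. Uniqueness follows by averaging over a random labeling. The proof needs no duality, no convergence theorem for co-ordinate descent or projections, and no description of equivalence classes by messages. The same arguments give convergence with zero weights and characterize the minima of the upper bound on the partition function.*

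## 1 Introduction

Many inference algorithms for soft constraint satisfaction problems (CSPs) and Markov random fields modify a problem locally while preserving its objective function. Werner and Shekhovtsov [16] described discrete relaxation labeling and max-sum diffusion as one such algorithm on different semirings, and Werner [14] extended it to higher arities. Convergence of max-sum diffusion was proved much later by Voráček and Werner [12].

Our subject is the main theorem of [16], its Theorem 4, which asserts uniqueness and convergence on the sum-product semiring. The proof there starts from the *reparameterization theorem*, quoted from [13], which describes an equivalence class by messages. It then differentiates an upper bound on the partition function, constructs the Lagrangian dual, and uses strict concavity of the dual. Convergence of the iterates is not argued in detail. Later accounts [9, 15] appeal for this to co-ordinate descent on a smooth convex function.

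Another approach views each update as a Bregman projection [3, 11]. For close variants of the algorithm, rates are known for cyclic and greedy orders [8] and for uniformly random orders [7]. Unrestricted orders are the subject of the theory of random Bregman projections by Bauschke and Borwein [2]. The shortest complete route to the theorem that we know from the literature combines this theory with the reparameterization theorem.

We replace each of these two results with a brief direct argument. The sum of all weights bounds the iterates and also forbids, near a cluster point, every update that could lead away from it. Uniqueness is obtained by taking one expectation, so no messages have to be constructed.

The ingredients have precedents, and our contribution is the short path through them. The sum of all weights and its decrement (3) are standard for Osborne's matrix balancing [10, 1], and a similar potential appears in [8]. Identity (5) belongs to the geometry of entropy projections [3, 4]. Distinguishing the updates that fix a cluster point from those that do not is an idea from [5, 2]. The statement of our Theorem 3 is known [6, 9], and the splitting of pairwise terms in its proof is also the usual first step towards the reparameterization theorem [13]. No result of these papers is assumed below.

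Notation follows [16]. Tuples are written $\langle\cdots\rangle$, and $\mathbb{R}_{++}$ and $\mathbb{R}_{0+}$ are the positive and the non-negative reals.

## 2 Sum-product Problems and Their Equivalence

Let $\langle T,E\rangle$ be a finite graph, with **variables** $T$ and **variable pairs** $E\subseteq\binom T2$. Let $X$ be a finite non-empty set of **labels**.

A **problem** $\mathbf g$ has a weight $g_{t,x}>0$ for each $t\in T$ and $x\in X$, and a weight $g_{tt',xx'}=g_{t't,x'x}>0$ for each $\{t,t'\}\in E$ and $x,x'\in X$. We index all weights by one set $I$, so that $\mathbf g\in\mathbb R_{++}^I$ has components $g_i$. The value of a **labeling** $\mathbf x\in X^T$ is

$$F(\mathbf x\,|\,\mathbf g)=\prod_{t\in T}g_{t,x_t}\prod_{\{t,t'\}\in E}g_{tt',x_tx_{t'}}. \tag{1}$$

**Definition 1.** *We call $\mathbf g$ and $\mathbf h$* **equivalent**, *and write $\mathbf g\sim\mathbf h$, when $F(\mathbf x\,|\,\mathbf g)=F(\mathbf x\,|\,\mathbf h)$ for every labeling $\mathbf x$.*

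## 3 Arc Consistency

A plus sign in place of a label means summation over that label. For example, $g_{t,+}=\sum_x g_{t,x}$ and $g_{tt',x+}=\sum_{x'}g_{tt',xx'}$.

A **pencil** is a triple $\langle t,t',x\rangle$ with $\{t,t'\}\in E$ and $x\in X$. Its weights are $g_{t,x}$ and the $g_{tt',xx'}$ for $x'\in X$.

**Definition 2.** *Pencil $\langle t,t',x\rangle$ is* **consistent** *in $\mathbf g$ when $g_{t,x}=g_{tt',x+}$. A problem with no inconsistent pencil is* **arc consistent**.

To **update** a pencil is to make it consistent by changing its weights while keeping all the products $g_{t,x}\,g_{tt',xx'}$. The only way to do so is

$$g'_{t,x}=g_{t,x}/\varphi,\qquad g'_{tt',xx'}=\varphi\,g_{tt',xx'},\qquad\text{where }\varphi=\sqrt{g_{t,x}/g_{tt',x+}}. \tag{2}$$

By (1), the new problem $\mathbf g'$ is equivalent to $\mathbf g$.

**Definition 3.** *The* **arc consistency algorithm** *updates inconsistent pencils, one at a time, as long as there are any. A* **run** *is the resulting sequence $\mathbf g^0,\mathbf g^1,\dots$, with the last term repeated if the algorithm stops. The run is* **fair** *if each pencil is consistent in $\mathbf g^k$ for infinitely many $k$.*

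Visiting the pencils cyclically gives a fair run. So does any other order that visits each pencil infinitely often, however long the gaps are.

In [16], each pencil must have a non-zero probability of being chosen. We take this to mean that, given the past, each inconsistent pencil is chosen with probability at least some fixed $\delta>0$. Example 2 shows that the probabilities cannot be allowed to decay arbitrarily. A pencil then stays inconsistent through $n$ given consecutive steps with probability at most $(1-\delta)^n$, so the run is almost surely fair.

## 4 Sum-product Arc Consistency

This section proves Theorem 4 of [16], in the following form.

**Theorem 1.** *Let $\langle T,E\rangle$ be connected. Each equivalence class in $\mathbb R_{++}^I$ contains exactly one arc consistent problem, and every fair run started in the class converges to it.*

Connectedness is implicit in [16], where it is a hypothesis of the reparameterization theorem. Uniqueness is false without it, and §5.1 gives the exact statement for arbitrary graphs.

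### 4.1 Total Weight and Divergence

Let $S(\mathbf g)=\sum_{i\in I}g_i$ be the **total weight**. Updating $p=\langle t,t',x\rangle$ replaces both $g_{t,x}$ and $g_{tt',x+}$ with their geometric mean. Hence

$$S(\mathbf g')=S(\mathbf g)-\Delta_p(\mathbf g),\qquad\text{where }\Delta_p(\mathbf g)=\big(\sqrt{g_{t,x}}-\sqrt{g_{tt',x+}}\big)^2. \tag{3}$$

We measure closeness to a problem $\mathbf h$ by the Kullback-Leibler **divergence**

$$D(\mathbf h,\mathbf g)=\sum_{i\in I}\Big(g_i-h_i-h_i\log\frac{g_i}{h_i}\Big). \tag{4}$$

The $i$-th term is continuous in $g_i$ and vanishes at $g_i=h_i$. It strictly decreases before this point and strictly increases after it. Thus the sets $U_\varepsilon=\{\,\mathbf g\mid D(\mathbf h,\mathbf g)<\varepsilon\,\}$ are neighborhoods of $\mathbf h$ that shrink to $\mathbf h$ as $\varepsilon\to0$. Substituting (2) into (4) gives

$$D(\mathbf h,\mathbf g')=D(\mathbf h,\mathbf g)-\Delta_p(\mathbf g)+(h_{t,x}-h_{tt',x+})\log\varphi. \tag{5}$$

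In particular, updating a pencil that is consistent in $\mathbf h$ does not increase $D(\mathbf h,\cdot\,)$.

### 4.2 Convergence

**Theorem 2.** *On any graph, every run converges to a problem $\mathbf h\in\mathbb R_{++}^I$ equivalent to $\mathbf g^0$. If the run is fair, $\mathbf h$ is arc consistent.*

*Proof.* We may assume that the algorithm does not stop. By (3), $S(\mathbf g^k)$ is non-increasing. So the run is bounded, it has a cluster point $\mathbf h\in\mathbb R_{0+}^I$, and $S(\mathbf g^k)\ge S(\mathbf h)$ for all $k$. By continuity, $F(\mathbf x\,|\,\mathbf h)=F(\mathbf x\,|\,\mathbf g^0)>0$ for all $\mathbf x$. Each weight occurs in (1) for some $\mathbf x$, hence $\mathbf h$ is positive and $\mathbf h\sim\mathbf g^0$.

If a pencil $p$ is inconsistent in $\mathbf h$, the inequality

$$S(\mathbf g)-\Delta_p(\mathbf g)<S(\mathbf h) \tag{6}$$

holds at $\mathbf g=\mathbf h$. Take any $\varepsilon>0$ so small that (6) holds throughout $U_\varepsilon$ for each of the finitely many such pencils.

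Suppose that $\mathbf g^k\in U_\varepsilon$. The pencil updated next must be consistent in $\mathbf h$, since otherwise (3) and (6) would give $S(\mathbf g^{k+1})<S(\mathbf h)$. By (5), $\mathbf g^{k+1}\in U_\varepsilon$. So the run enters $U_\varepsilon$, because $\mathbf h$ is a cluster point, and never leaves it. As $\varepsilon$ can be arbitrarily small, $\mathbf g^k\to\mathbf h$.

Finally, a pencil that is consistent in infinitely many $\mathbf g^k$ is consistent in their limit. ∎

### 4.3 Uniqueness

**Theorem 3.** *On any graph, let $\mathbf g\sim\mathbf h$, and let $\boldsymbol\mu$ be an arc consistent problem with $\mu_{t,+}=1$ for all $t$. Then $\sum_{i\in I}\mu_i\log(g_i/h_i)=0$.*

*Proof.* Put $d_i=\log(g_i/h_i)$. Equivalence means that

$$\sum_{t\in T}d_{t,x_t}+\sum_{\{t,t'\}\in E}d_{tt',x_tx_{t'}}=0\qquad\forall\,\mathbf x\in X^T. \tag{7}$$

Choose $\{t,t'\}\in E$ and fix the labels of all other variables. Only one term of (7) involves both $x_t$ and $x_{t'}$. Solving for it shows that $d_{tt',xx'}=u_x+v_{x'}$ for some $u,v\in\mathbb R^X$. By the assumptions on $\boldsymbol\mu$,

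$$\sum_{x,x'}\mu_{tt',xx'}\,d_{tt',xx'}=\sum_x\mu_{t,x}u_x+\sum_{x'}\mu_{t',x'}v_{x'}=\sum_{x,x'}\mu_{t,x}\,\mu_{t',x'}\,d_{tt',xx'}.$$

Therefore $\sum_i\mu_id_i$ is the expectation of the left-hand side of (7) when the labels are drawn independently, with $x_t=x$ having probability $\mu_{t,x}$. This expectation is zero. ∎

*Proof of Theorem 1.* Fair runs exist, so by Theorem 2 only uniqueness remains. Let $\mathbf g\sim\mathbf h$ both be arc consistent. For $\{t,t'\}\in E$ we have $g_{t,+}=g_{tt',++}=g_{t',+}$. Since the graph is connected, $g_{t,+}$ does not depend on $t$, so a positive multiple of $\mathbf g$ can serve as $\boldsymbol\mu$ in Theorem 3. The same is true of $\mathbf h$. Hence both $\sum_i g_i\log(g_i/h_i)$ and $\sum_i h_i\log(g_i/h_i)$ vanish, and

$$\sum_{i\in I}(g_i-h_i)(\log g_i-\log h_i)=0.$$

Every term with $g_i\ne h_i$ is positive, so $\mathbf g=\mathbf h$. ∎

## 5 Examples and Extensions

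The proof of the main theorem is complete. We now show that its hypotheses are needed, and derive two further claims of [16].

### 5.1 Connectedness and Fairness

**Example 1.** Let $|X|=1$ and let the graph consist of two disjoint variable pairs. Set the three weights of one component to $c$ and those of the other to $1/c$. For all $c>0$, these problems are arc consistent and mutually equivalent.

Such scaling is the only ambiguity on a general graph. Let $\mathbf g\sim\mathbf h$ be arc consistent, and let $n_C$ be the number of variables and variable pairs in a component $C$. Fixing the labels outside $C$ shows that the factors contributed by $C$ to $F(\cdot\,|\,\mathbf g)$ and $F(\cdot\,|\,\mathbf h)$ have a constant ratio. Write it as $c_C^{n_C}$ with $c_C>0$. Theorem 1 applied to $C$ gives $\mathbf g=c_C\mathbf h$ on $C$, and $\prod_C c_C^{n_C}=1$. Conversely, any such scaling preserves equivalence and arc consistency.

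Updates preserve the factor of each component separately. Hence, on every graph, all fair runs from a given problem have the same limit.

**Example 2.** Let $|X|=1$ and let the graph be the path $1,2,3$. Omitting labels, set $g_1=g_3=2$ and $g_{12}=g_2=g_{23}=1$. The pencils $\langle1,2\rangle$ and $\langle2,1\rangle$ can be updated alternately for ever, because updating one makes the other inconsistent. The weights $g_3$ and $g_{23}$ never change, so the limit is not arc consistent. This run has positive probability if the other pencils share probability $2^{-k}$ at step $k=1,2,\dots$

### 5.2 Zero Weights

Convergence on $\mathbb R_{0+}$ is asserted without proof in [16, §6.3]. If $g_{t,x}\,g_{tt',x+}=0$, the conditions defining an update force all weights of the pencil to zero. Otherwise the update is (2). Equation (3) holds in both cases.

**Theorem 4.** *Theorem 2 remains true with $\mathbb R_{0+}$ in place of $\mathbb R_{++}$.*

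*Proof.* As before, the run has a cluster point $\mathbf h\sim\mathbf g^0$. Zero weights stay zero, so $h_i>0$ implies $g^k_i>0$ for all $k$. Define $D(\mathbf h,\cdot\,)$ on the non-negative vectors that are positive wherever $\mathbf h$ is, reading the $i$-th term of (4) as $g_i$ if $h_i=0$. The sets $U_\varepsilon$ are again neighborhoods shrinking to $\mathbf h$.

Consider an update of a pencil $p$ that is consistent in $\mathbf h$. If $\mathbf h$ vanishes on $p$, then $D$ decreases by $\Delta_p$ because of (3). Otherwise $h_{t,x}=h_{tt',x+}>0$, so $g_{t,x}$ and $g_{tt',x+}$ are positive and (5) applies. In neither case does $D$ increase. The proof of Theorem 2 from (6) on is unchanged. ∎

Uniqueness does not extend to zero weights. On a triangle with two labels, let $g_{tt',xx}=0$ and let all other weights be 1. This problem and the all-zero problem are arc consistent and equivalent.

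### 5.3 Minimizing the Upper Bound

The upper bound on the partition function used in [16] is

$$\bar F(\mathbf g)=\prod_{t\in T}g_{t,+}\prod_{\{t,t'\}\in E}g_{tt',++}.$$

Define the normalized problem $\hat{\mathbf g}$ by $\hat g_{t,x}=g_{t,x}/g_{t,+}$ and $\hat g_{tt',xx'}=g_{tt',xx'}/g_{tt',++}$. The following is Theorem 5 of [16], written multiplicatively.

**Theorem 5.** *A problem $\mathbf g\in\mathbb R_{++}^I$ minimizes $\bar F$ on its equivalence class iff $\hat{\mathbf g}$ is arc consistent.*

*Proof.* Let $\mathbf h$ be any member of the class for which $\hat{\mathbf h}$ is arc consistent. One exists by Theorem 2, since normalization preserves arc consistency. Let $\mathbf g\sim\mathbf h$. Using $S(\hat{\mathbf g})=S(\hat{\mathbf h})$ and then Theorem 3 with $\boldsymbol\mu=\hat{\mathbf h}$, we get

$$D(\hat{\mathbf h},\hat{\mathbf g})=\log\frac{\bar F(\mathbf g)}{\bar F(\mathbf h)}-\sum_{i\in I}\hat h_i\log\frac{g_i}{h_i}=\log\frac{\bar F(\mathbf g)}{\bar F(\mathbf h)}.$$

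As $D\ge0$, the problem $\mathbf h$ is a minimizer. If $\mathbf g$ is also a minimizer, then $D(\hat{\mathbf h},\hat{\mathbf g})=0$, so $\hat{\mathbf g}=\hat{\mathbf h}$ is arc consistent. ∎

## 6 Conclusion

We have simplified both halves of the theorem of Werner and Shekhovtsov.

First, §4.2 obtains existence and convergence together, for every fair order of updates, from compactness and the identities (3) and (5). By §5.2, the argument also covers zero weights.

Second, §4.3 obtains uniqueness directly from the definition of equivalence. Minimization of the upper bound, which was the starting point of the original proof, follows as a corollary in §5.3.

The proof gives no rate of convergence. It also relies on the real numbers, so it does not address the conjecture of [16] for general semirings.

## References

[1] J. M. Altschuler and P. A. Parrilo. Near-linear convergence of the Random Osborne algorithm for matrix balancing. arXiv:2004.02837, 2020.

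[2] H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. *J. Convex Analysis*, 4(1):27–67, 1997.

[3] L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[5] L. Elsner, I. Koltracht, and M. Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, 62:305–319, 1992.

[6] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 28(10):1568–1583, 2006.

[7] J. N. Lee, A. Pacchiano, P. Bartlett, and M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. In *Int. Conf. Machine Learning (ICML)*, 2020. arXiv:2007.00699.

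[8] J. N. Lee, A. Pacchiano, and M. I. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. In *Artificial Intelligence and Statistics (AISTATS)*, 2020. arXiv:1907.01127.

[9] T. Meltzer, A. Globerson, and Y. Weiss. Convergent message passing algorithms – a unifying view. In *Uncertainty in Artificial Intelligence (UAI)*, 2009. arXiv:1205.2625.

[10] R. Ostrovsky, Y. Rabani, and A. Yousefi. Matrix balancing in $L_p$ norms: A new analysis of Osborne's iteration. arXiv:1606.08083, 2016.

[11] P. Ravikumar, A. Agarwal, and M. J. Wainwright. Message-passing for graph-structured linear programs: Proximal methods and rounding schemes. *J. Machine Learning Research*, 11:1043–1080, 2010.

[12] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Int. Conf. Machine Learning (ICML)*, 2024. arXiv:2403.07004.

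[13] T. Werner. A linear programming approach to max-sum problem: A review. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(7):1165–1179, 2007.

[14] T. Werner. Marginal consistency: Unifying constraint propagation on commutative semirings. In *Int. Workshop on Preferences and Soft Constraints*, 2008.

[15] T. Werner. Zero-temperature limit of a convergent algorithm to minimize the Bethe free energy. Technical Report CTU–CMP–2011–14, Czech Technical University, 2011. arXiv:1112.5298.

[16] T. Werner and A. Shekhovtsov. Unified framework for semiring-based arc consistency and relaxation labeling. In *Computer Vision Winter Workshop*, St. Lambrecht, Austria, 2007.
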